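# A SHORT DERIVATION OF THE JACOBSON–LELE–SPEYER NECESSARY CONDITIONS FOR STATE CONSTRAINTS OF UNIFORM ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The necessary conditions of Jacobson, Lele and Speyer are proved by writing the multipliers down. The terminal state is free, the control is unconstrained, and the state constraint has order $p$ uniformly: along the optimum, the control derivative of its $p$-th time-derivative is bounded away from zero. One linear differential equation defines a function $\gamma$. One comparison of trajectories shows that $(-d/dt)^p\gamma$ is nonnegative, and this derivative is the multiplier. No separation theorem, multiplier rule or compactness argument is used, and normality needs no separate proof.

If the junctions are finite in number and the linearized system is smooth enough along boundary arcs, the multiplier is a bounded function plus impulses at the junctions. The original proof uses these two hypotheses without listing them. An example shows that neither can be omitted.

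## 1. Introduction

A state constraint $S(x)\le 0$ can be adjoined to the cost in two ways. Gamkrelidze [2], in 1960, adjoined its first time-derivative. Bryson, Denham and Dreyfus [3] treated constraints of order $p$ by adjoining the $p$-th derivative. Dubovitskii and Milyutin [4] adjoined $S$ itself, with a nonnegative measure as multiplier.

Jacobson, Lele and Speyer [1], in 1969, described this multiplier for a constraint of order $p$ whose $p$-th derivative has a nonvanishing control derivative. Their main result, Theorem 5 of [1], says that the cost multiplier may be taken equal to one, that the constraint multiplier is bounded between junctions, and that the adjoint can jump only at junctions, by a nonpositive multiple of $S_x$.

Maurer [5] and Bonnans and Hermant [7], [8] gave rigorous treatments of this theory; see also the survey [6]. These start from a general existence theorem for the measure. That theorem is proved by separation of convex sets or, as in Bourdin's note [10], by Ekeland's principle and a passage to the limit. The higher-order conditions of Karamzin and Pereira [11] are likewise deduced from the standard maximum principle. The closest work in method is that of Dmitruk and Samylovskiy [12]. For $p=1$ they obtain the sign of the multiplier from explicit variations, after taking its existence from the multiplier rule for mixed constraints.

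In this paper we show that, in the setting of [1], no existence theorem is needed. The variation of the $p$-th derivative of $S$ can be prescribed at will, so the cost has a gradient with respect to it. That gradient is computed from a linear differential equation, and all the multipliers are expressed through it. Optimality is used only once, to determine a sign and a support.

The result is Theorem 4 below, which contains every conclusion of [1, Theorem 5], for every $p$. It is proved under the hypotheses used in [1], made precise in Section 2: differentiable data, uniform order $p$, finitely many junctions, and smoothness along boundary arcs. The initial state may lie on the constraint boundary.

## 2. Preliminaries

**Problem (I).** Minimize $\Phi(x(T))$ over $u\in L^1[0,T]$, subject to

$$\dot x=f(x,u),\qquad x(0)=x_0,\qquad S(x(t))\le 0\quad(0\le t\le T). \tag{1}$$

Here $x$ is an $n$-vector, and $u$ and $S$ are scalars until Section 4.5. Gradients and adjoint variables are row vectors. Put

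$$S_0=S,\qquad S_{j+1}=(S_j)_x\,f\quad(0\le j<p). \tag{2}$$

The constraint has order $p\ge1$, so that $S_0,\dots,S_{p-1}$ do not depend on $u$. Along any trajectory, $S_j$ is the $j$-th time-derivative of $S$.

Fix an optimal pair $(x^*,u^*)$, and define along it

$$A=f_x,\qquad B=f_u,\qquad c_j=(S_j)_x,\qquad g=(S_p)_u .$$

Let $K=\{t\in[0,T]:S(x^*(t))=0\}$. A *boundary arc* is the interior of a component of $K$ of positive length. A *junction time* is an endpoint in $(0,T]$ of a component of $K$; isolated contacts are included. We write $D=d/dt$, and $W^{k,\infty}$ for the functions whose weak derivatives up to order $k$ are bounded. A *test function* is an element of $C_c^\infty(0,\infty)$.

**Assumptions**

1. $\Phi$ is differentiable, and $f,S_0,\dots,S_p$ are continuously differentiable.
2. The first derivatives of $f$ and $S_p$ are bounded and uniformly continuous within some fixed distance of the set $\{(x^*(t),u^*(t))\}$. For bounded $u^*$ this follows from Assumption 1.
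3. $|g(t)|\ge\kappa$ almost everywhere on $[0,T]$, for some $\kappa>0$.
4. (a) $K$ has finitely many components. (b) On each boundary arc, $A\in W^{p-1,\infty}$ and $B\in W^{p,\infty}$.

**Notes**

1. Assumptions 1 and 2 are a concrete form of the differentiability postulated in [1, Theorem 2], where $u\mapsto S$ is taken to be Fréchet differentiable into $C^p[0,T]$. The requirement on $f$ and the $S_j$ in Assumption 1 holds if $f\in C^p$ and $S\in C^{p+1}$.
2. Assumption 3 is the hypothesis $(S_p)_u\ne0$ on $[0,T]$ of [1, Theorem 3], in the form customary for measurable controls. The two agree for continuous $u^*$. They also agree for piecewise continuous $u^*$ when one-sided limits are counted as values.
3. Assumption 4 is not in the list of [1], but is used there. The proofs of Theorems 3 and 4 of [1] proceed arc by arc, and its equation (53) differentiates $\lambda f_u$ a total of $p$ times along the boundary. Section 6 shows that the theorem is false if either part is deleted.

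We use the ordinary variational equation. If $v$ is bounded and $x_\varepsilon$ is the trajectory of $u_\varepsilon=u^*+\varepsilon v$, Gronwall's inequality gives, uniformly in $t$,

$$x_\varepsilon=x^*+\varepsilon\xi+o(\varepsilon),\qquad \dot\xi=A\xi+Bv,\quad \xi(0)=0. \tag{3}$$

We also need the two derivatives of (2):

$$c_jB=0\quad(j<p-1),\qquad c_{p-1}B=g, \tag{4}$$

$$\dot c_j=c_{j+1}-c_jA\quad(j<p). \tag{5}$$

Equation (4) is the derivative with respect to $u$. To obtain (5) without second derivatives, differentiate $S_j(x(t))=S_j(x(0))+\int_0^tS_{j+1}\,ds$ with respect to $x(0)$, keeping $u^*$ fixed. This gives $D(c_jX)=c_{j+1}X$, where $\dot X=AX$ and $X(0)=I$, and (5) follows. In particular $c_0,\dots,c_{p-1}$ are Lipschitz.

## 3. Summary of earlier proofs

### 3.1. Proofs through a multiplier rule

The argument of [1], and its modern form in [7], [8] and (for the first three steps) [9], has four steps.

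(i) A multiplier is found in the dual of a function space and represented as a measure $\mu$.

(ii) The adjoint equation driven by $\mu$ is solved, and an integration by parts turns stationarity of the Lagrangian into $\lambda f_u=0$.

(iii) A zero cost multiplier is excluded, either directly or by verifying a constraint qualification.

(iv) Stationarity is differentiated along boundary arcs to show that $\mu$ has a density there.

Integrating $\mu$ a total of $p$ times and changing the adjoint variable then gives equations of the type found in [3]. This passage appears in [1, Section 6.1] and is developed in [5]–[8].

### 3.2. The proof of Dmitruk and Samylovskiy

In [12] the constraint is of first order, and there is one boundary arc, entered and left nontangentially. The problem is recast with a mixed constraint on that arc. The corresponding multiplier rule is applied, and normality is proved. Variations with a prescribed effect on $S$ then give the signs of the density and the impulses.

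We borrow this last idea. We also borrow the change of adjoint variable of Section 3.1, which we apply in the opposite direction.

## 4. A direct construction of the multipliers

Assumptions 1–3 are in force throughout this section. Assumption 4 is first needed in Section 4.3.

### 4.1. The basic inequality

Define $q$ and $\gamma$ on $[0,T]$ by

$$-\dot q=qA+\gamma c_p,\qquad qB+\gamma g=0,\qquad q(T)=\Phi_x(x^*(T)). \tag{6}$$

Substituting $\gamma=-qB/g$ leaves a linear equation for $q$ with bounded coefficients. Thus $q$ exists and is Lipschitz, and $\gamma$ is bounded. These are the boundary-arc equations of [3], imposed here on the whole interval and without jumps.

**Theorem 1.** *Under Assumptions 1–3, every nonnegative test function $\varphi$ satisfies*

$$\int_0^T\gamma\,\varphi^{(p)}\,dt\ge0. \tag{7}$$

*The integral is zero for every test function, of any sign, whose support does not meet $K$.*

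*Proof.* In either case $S(x^*)-\varepsilon\varphi\le0$ on $[0,T]$ for small $\varepsilon>0$. Fix $\delta>0$ and put $h=\varphi^{(p)}+\delta$. In the linear equation of (3), use the feedback

$$v=-(h+c_p\xi)/g .$$

The resulting $\xi$ and $v$ are bounded, and $c_p\xi+gv=-h$. Hence, with a remainder uniform in $t$,

$$S_p(x_\varepsilon,u_\varepsilon)=S_p(x^*,u^*)-\varepsilon h+o(\varepsilon)\le S_p(x^*,u^*)-\varepsilon\varphi^{(p)} \tag{8}$$

almost everywhere, for small $\varepsilon>0$. Integrate $p$ times from $0$. Both trajectories have the initial values $S_j(x_0)$, $j<p$, and $\varphi$ vanishes near $0$, so

$$S(x_\varepsilon)\le S(x^*)-\varepsilon\varphi\le0 .$$

Thus $u_\varepsilon$ is feasible, and optimality gives $q(T)\xi(T)=\Phi_x\,\xi(T)\ge0$. By (3) and (6),

$$D(q\xi)=-\gamma c_p\xi+qBv=-\gamma(c_p\xi+gv)=\gamma h. \tag{9}$$

Therefore $\int_0^T\gamma(\varphi^{(p)}+\delta)\,dt\ge0$, and $\delta\to0$ gives (7). If the support of $\varphi$ misses $K$, apply this to both $\varphi$ and $-\varphi$. ∎

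### 4.2. The multipliers

Extend $\gamma$ by zero for $t>T$, and define distributions on $(0,\infty)$ by

$$\gamma_j=(-D)^{p-j}\gamma\qquad(0\le j\le p). \tag{10}$$

Theorem 1 says that $\gamma_0=-D\gamma_1$ is nonnegative and vanishes off $K$. As in the theory of obstacle problems [13], the sign alone forces some regularity. The fact required is classical [14, Section 4.1]; we include its proof.

**Lemma.** *A distribution $M$ on $(0,\infty)$ which vanishes on $(T,\infty)$ and satisfies $DM\le0$ is a nonincreasing function.*

*Proof.* Take $\rho\ge0$ in $C_c^\infty(0,1)$ with integral one. Put $M_\varepsilon(t)=\langle M,k\rangle$, where $k(s)=\varepsilon^{-1}\rho((s-t)/\varepsilon)$. We have $\partial_tk=-\partial_sk$ and $\partial_\varepsilon k=-\partial_s[(s-t)k/\varepsilon]$, and both $k$ and $(s-t)k$ are nonnegative. So $M_\varepsilon(t)$ is nonincreasing in $t$ and in $\varepsilon$. It vanishes for $t\ge T$, and is therefore nonnegative.

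As $\varepsilon\downarrow0$, the functions $M_\varepsilon$ increase to a nonincreasing limit, and they tend to $M$ as distributions. By monotone convergence the limit is locally integrable and represents $M$. ∎

Thus $\gamma_1$ is a nonincreasing function, which we take right-continuous. Its Stieltjes measure $d\mu=-d\gamma_1$ represents $\gamma_0$. This measure is nonnegative, locally finite on $(0,T]$, and carried by $K$. For $j\ge2$ we take the continuous representatives $\gamma_j(t)=\int_t^T\gamma_{j-1}\,ds$. Then $\gamma_1,\dots,\gamma_p$ all vanish at $T$. Define, on $(0,T]$,

$$\lambda=q+\sum_{j=1}^p\gamma_j\,c_{j-1}. \tag{11}$$

This function is right-continuous and locally of bounded variation.

**Theorem 2.** *Under Assumptions 1–3,*

$$\lambda B=0\ \text{ a.e.},\qquad -d\lambda=\lambda A\,dt+d\mu\,c_0\ \text{ on }(0,T],\qquad \lambda(T)=\Phi_x(x^*(T)). \tag{12}$$

*Proof.* We have $\lambda(T)=q(T)$, and (4) and (6) give $\lambda B=qB+\gamma g=0$. By (5) and the product rule,

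$$-d(\gamma_jc_{j-1})=(\gamma_{j-1}c_{j-1}-\gamma_jc_j)\,dt+\gamma_jc_{j-1}A\,dt,$$

where $\gamma_0\,dt$ stands for $d\mu$. The sum over $j=1,\dots,p$ telescopes to

$$d\mu\,c_0-\gamma c_p\,dt+(\lambda-q)A\,dt .$$

Adding $-dq=(qA+\gamma c_p)\,dt$ gives (12). ∎

### 4.3. Boundedness along boundary arcs

For smooth data, boundedness can be read off from (6). Suppose that $f$ and $S$ are of class $C^{2p}$, and that $u^*$ is of class $C^p$ on a boundary arc, up to its ends. There $A$ and $c_p$ are $C^{p-1}$, while $B$ and $g=c_{p-1}B$ are $C^p$. So $q$ and $\gamma=-qB/g$ are $C^p$, and $\mu$ has the bounded density $(-D)^p\gamma$.

To cover the weaker Assumption 4(b), we carry out in full the idea of [1, (53)–(54)].

**Theorem 3.** *Under Assumptions 1–3 and 4(b), $\mu$ has a bounded density on each boundary arc.*

*Proof.* On the arc put $b_0=B$ and $b_{k+1}=Ab_k-\dot b_k$ for $k<p$. Then $b_p$ is bounded, while $b_0,\dots,b_{p-1}$ and $g=c_{p-1}B$ have Lipschitz representatives, which we use. By (5) and (12), for $j,k<p$,

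$$D(c_jb_k)=c_{j+1}b_k-c_jb_{k+1}, \tag{13}$$

$$-d(\lambda b_k)=\lambda b_{k+1}\,dt+d\mu\,c_0b_k. \tag{14}$$

We claim that $c_jb_k=c_{j+k}B$ whenever $j+k\le p-1$. This is trivial for $k=0$. If it holds for $k$, and $j+k<p-1$, then $c_jb_k=0$ by (4). So (13) gives $c_jb_{k+1}=c_{j+1}b_k=c_{j+k+1}B$, which proves the claim. In particular $c_0b_k=0$ for $k<p-1$, and $c_0b_{p-1}=g$.

Starting from $\lambda b_0=0$, equation (14) now gives $\lambda b_k=0$ successively for all $k\le p-1$. For $k=p-1$ it then gives

$$d\mu=\eta\,dt,\qquad \eta=-\lambda b_p/g. \tag{15}$$

On the arc, (12) becomes the linear equation $-\dot\lambda=\lambda(A-b_pc_0/g)$, whose coefficients are bounded. Hence $\lambda$ is bounded there, and so is $\eta$. ∎

### 4.4. The conditions collected

**Theorem 4** (Theorem 5 of [1]). *Let $(x^*,u^*)$ solve Problem (I), and let Assumptions 1–4 hold. Then there are a bounded measurable function $\eta$, numbers $\nu(t_i)$, and a function $\lambda$ which is Lipschitz on each interval free of junction times $t_i$, with the following properties. For $H=\eta S+\lambda f$, almost everywhere on $[0,T]$,*

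$$H_u=\lambda f_u=0, \tag{16}$$

$$-\dot\lambda=H_x=\lambda f_x+\eta S_x,\qquad\text{with }\ \lambda(T)=\Phi_x(x^*(T)), \tag{17}$$

$$\eta\ge0,\qquad \eta=0\ \text{ where }S(x^*)<0. \tag{18}$$

*At each junction time,*

$$\lambda(t_i^+)=\lambda(t_i^-)-\nu(t_i)\,S_x(x^*(t_i)),\qquad \nu(t_i)\ge0. \tag{19}$$

*If $T$ is a junction time, $\lambda(T^+)$ means $\lambda(T)$.*

*Proof.* The set $K\cap(0,T]$ carries $\mu\ge0$, and consists of finitely many boundary arcs and junction times. Let $\eta$ be the density of Theorem 3 on the arcs and zero elsewhere, and put $\nu(t_i)=\mu(\{t_i\})$. Then $\mu$ is the sum of $\eta\,dt$ and these point masses, so (12) is (16)–(19). Since the coefficients of (17) are bounded, $\lambda$ is Lipschitz on each interval free of junction times, and extends continuously to $t=0$. ∎

The only comparison controls used were $u^*+\varepsilon v$ with $v$ bounded, so a local minimum in the supremum norm suffices. Moreover, $v$ is continuous or piecewise continuous whenever $u^*$ is. The theorem therefore also holds if the problem is posed in either of those classes.

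### 4.5. Several controls and constraints

Let $u$ be a vector, and let $S$ have several components, all of order $p$. Read Assumption 3 as $gg^T\ge\kappa^2I$. Put $g^+=g^T(gg^T)^{-1}$ and $N=I-g^+g$. Define $q$ by the differential equation and terminal value in (6), with $\gamma=-qBg^+$.

In the proof of Theorem 1, add $\delta$ to every component of $\varphi^{(p)}$ and take

$$v=-g^+(h+c_p\xi)+Nz,$$

where $z$ is any bounded measurable function. Since $gN=0$, (8) holds componentwise, while (9) becomes $D(q\xi)=\gamma h+qBNz$. Taking $\varphi=0$ and $\delta\to0$ gives $\int_0^T qBNz\,dt\ge0$ for every $z$. Hence $qBN=0$, which is the remaining equation $qB+\gamma g=0$ of (6). Taking $z=0$ gives Theorem 1 for each component, with its own contact set.

The other proofs are unchanged, with $\eta=-\lambda b_pg^+$. Thus Theorem 4 holds with vectors $\eta$ and $\nu(t_i)$, provided that Assumption 4 holds for each component of $S$.

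## 5. Relation to the earlier proofs

Steps (i)–(iii) of Section 3.1 have been replaced by the comparison (8) and the telescoping sum (11). Neither is additional machinery. Inverting the linearized constraint is how the constraint qualification is verified in [7], [8], and (11) is the change of variable used there and in [5] to study regularity. Our point is that these two computations already prove existence, so the multiplier rule that normally precedes them can be removed. No equation driven by a measure has to be solved, and the cost multiplier equals one by the terminal condition in (6). Step (iv) remains only in order to cover data of low smoothness.

Formula (11) also explains the feature that distinguishes [1] from its predecessors. Jumps of $\lambda$ along $c_1,\dots,c_{p-1}$ would be jumps of $\gamma_2,\dots,\gamma_p$. These functions are repeated integrals of the monotone function $\gamma_1$, so only the coefficient of $c_0=S_x$ can jump.

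Finally, when $S(x_0)=0$, step (i) can return a point mass at $t=0$ with zero cost multiplier, which carries no information [15]. This case needed no attention above, because the margin $\delta$ in (8) is placed on the $p$-th derivative of $S$ rather than on $S$ itself.

The general theorems do have wider scope. They allow control and terminal constraints, and they produce a measure without Assumption 3. We make no claim about those cases, which include the terminal-constraint extension in [1, Theorem 6].

## 6. A first order problem

This example shows that neither part of Assumption 4 can be deleted.

Let $E\subset[1,2]$ be closed, and let $\sigma\ge0$ be a smooth function whose zero set is $E$. Let $m$ be continuous and nonincreasing on the real line, locally constant off $E$, with $m(1)=1$ and $m(2)=0$. Minimize $x_3(3)$ subject to $x(0)=0$ and

$$\dot x_1=u,\qquad \dot x_2=1,\qquad \dot x_3=-\int_{x_2}^{x_2+u}m(s)\,ds,\qquad S=x_1-\sigma(x_2)\le0 .$$

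Since $m$ is nonincreasing, $\dot x_3\ge-m(t)u$. Every feasible trajectory has $x_1\le0$ on $E$, so

$$x_3(3)\ge-\int_0^3m\,\dot x_1\,dt=\int_Ex_1\,dm\ge0 .$$

Hence $u^*=0$, $x^*=(0,t,0)$ is optimal, and $K=E$. Here $p=1$, $g=1$, and $f$ has bounded, uniformly continuous first derivatives. Assumptions 1–3 hold, as do the six assumptions listed in [1].

Along the optimum, $A=0$, $B=(1,0,-m)^T$ and $S_x=(1,-\sigma',0)$. Conditions (16)–(19) therefore force $\lambda_3=1$ and $\lambda_1=m$.

(a) Let $E$ be the middle-thirds Cantor set in $[1,2]$, and let $1-m$ be its Cantor function. There are no boundary arcs, so Assumption 4(b) holds vacuously. The function $\lambda_1$ is continuous and singular, and cannot be produced by a density and impulses.

(b) Let $E=[1,2]$ and $m(t)=\sqrt{2-t}$ on $E$. There is one boundary arc between two interior arcs, so Assumption 4(a) holds. On that arc $\eta=-\dot m=1/(2\sqrt{2-t})$, which is unbounded.

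Theorem 2 applies in both cases, with $\gamma=m$ and $d\mu=-dm$.

## 7. Conclusions

For Problem (I), with differentiable data and a constraint of uniform order $p$ (Assumptions 1–3), the constraint multiplier is $(-D)^p\gamma$, where $\gamma$ is given by the linear system (6). The adjoint is given by (11). The sign and support of the multiplier follow from a single family of feasible variations. With finitely many junctions and enough smoothness along boundary arcs (Assumption 4), these formulas yield the conditions of Jacobson, Lele and Speyer in full.
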